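# A splitting theorem for strongly stable C-stationary points of mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** When a mathematical program with complementarity constraints (MPCC) is perturbed, a biactive pair of constraints may lose one of its two members, or it may stay biactive with positive or with negative multipliers. We ask which combinations of these states can arise from one strongly stable C-stationary point. Assuming only a constraint qualification of Mangasarian–Fromovitz type, we prove that the biactive pairs fall into two groups: the pairs of the first are never negative, those of the second are never positive, and the two groups change their states independently of each other. If each basic Lagrange vector uses a basis of active gradients, this splitting is also sufficient for strong stability. Finally, under the same constraint qualification, we determine the signed polytopes which occur as sets of Lagrange vectors at strongly stable points where the two multipliers of a biactive pair never vanish together.

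**Keywords** MPCC · Strong stability · C-stationary point · Active set · Complete fan · Product of polytopes

**Mathematics Subject Classification** 90C33 · 90C31 · 52B11

## 1 Introduction

The object of this paper is the mathematical program with complementarity constraints

$$P:\quad \min f(x)\quad\text{s.t.}\quad \min\{r_m(x),s_m(x)\}=0,\ \ m=1,\dots,l,$$

with twice continuously differentiable functions $f,r_m,s_m:\mathbb R^n\to\mathbb R$.

Let $\bar x$ be a C-stationary point which is strongly stable in the sense of Kojima [6]. Thus, every slightly perturbed problem has a locally unique C-stationary point close to $\bar x$. Suppose that the linear independence constraint qualification (MPCC-LICQ) holds at the perturbed point and that its biactive multipliers are nonzero. Then each pair $(r_m,s_m)$ which was biactive at $\bar x$ is in one of four states: $r_m>0$, $s_m>0$, biactive with positive multipliers, or biactive with negative multipliers. We call the list of these states a *pattern*. The signs have a topological meaning, since the number of negative pairs is the biactive part of the C-index [4,7]. Our question is the following.

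*What is the structure of the set $\mathcal W$ of all patterns produced by arbitrarily small perturbations at a strongly stable point?*

If MPCC-LICQ holds at $\bar x$, the answer follows from the work of Jongen, Shikhman and Steffensen [5]: each pair has a fixed sign and changes its state independently of all other pairs. Otherwise, the linear dependencies among the gradients couple the pairs. Hernández Escobar and Rückmann studied this situation in [2] for $n+1$ active constraints. In [3] they characterized strong stability for any number of constraints under two assumptions: a condition of Mangasarian–Fromovitz type (A1), and the absence of biactive pairs with two vanishing multipliers (A2). They also showed that the set of Lagrange vectors is then convex. In their most combinatorial case, called A3 below, the criterion consists of this convexity, in a specific form, and one system of linear inequalities for any two basic Lagrange vectors.

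Our starting point is [3, Example 6.2]. There, the Lagrange vectors form a quadrilateral whose sides belong alternately to positive and to negative pairs. It turns out that no other polygon can carry both signs, and that this is an instance of a general principle. We prove:

- Under A1 alone, strong stability implies that the biactive pairs can be divided into two groups such that $\mathcal W=\mathcal W_+\times\mathcal W_-$, where no negative state occurs in $\mathcal W_+$ and no positive state occurs in $\mathcal W_-$ (Theorem 6.1).
- Under A1 and A3, this splitting is equivalent to strong stability. Hence, the signs of the basic Lagrange vectors alone decide stability (Theorem 6.2).
- Under A1 and A2, the polytopes of Lagrange vectors at strongly stable points are exactly those whose facets all have one sign, and the simple ones which are combinatorially the product of a positive and a negative factor (Theorem 6.3 and Corollary 6.1).

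The main difficulty is the absence of A2. Without it, the set of Lagrange vectors can be nonconvex, and the same pair can have positive multipliers in one part of this set and negative multipliers in another (Example 6.1). So it is not even clear at the outset that the two groups are well defined.

Some of our tools have well-known sources. The passage between strong stability and a covering of a vector space by cones (Lemma 4.3) is a geometric version of [3, Lemma 6.2 and Theorem 6.3]. In complementarity theory such coverings go back to Samelson, Thrall and Wesler [8], and the counting argument in Lemma 4.2 is standard for triangulations [1]. Recognizing a product from its two-dimensional faces, as in Lemma 5.2, is an idea used for products of simplices in [9,10]. To our knowledge, the splitting itself has not been observed before.

Section 2 fixes the notation and quotes three known facts. Section 3 expresses patterns in terms of an affine space of multipliers. Section 4 introduces pivots in such spaces, and Sect. 5 proves the combinatorial core of the paper. The main results and examples are given in Sect. 6, followed by final remarks in Sect. 7.

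## 2 Preliminary notations and results

Let $\bar x$ be feasible for the unperturbed problem $\bar P$. We denote the constraint functions which are active at $\bar x$ by $F_e$, $e\in A$, and put $N=|A|$. A bar refers to the data of $\bar P$. Let

$$B=\{m:\ \bar r_m(\bar x)=\bar s_m(\bar x)=0\}.$$

From now on, a *pair* is an element of $B$. The indices in $A$ of its two constraints are called *letters* and are written $r_m,s_m$. For a letter $e$, let $m(e)$ be its pair and $e^*$ the other letter of this pair. A set $Z$ of letters *touches* the pairs $m(e)$, $e\in Z$. It is a *transversal* if it contains at most one letter of each pair, and a *transversal of $J\subset B$* if, in addition, it touches exactly the pairs in $J$. We abbreviate $(Z\setminus\{e\})\cup\{k\}$ by $Z-e+k$. Put

$$C=\{y\in\mathbb R^A:\ y_ey_{e^*}\ge0\text{ for all letters }e\}.$$

Closeness of problems refers to the $\mathcal C^2$-norm of their data on a small ball around $\bar x$. For $P$ close to $\bar P$, a feasible point $x$ close to $\bar x$ is *C-stationary* if some $y\in C$ satisfies

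$$Df(x)=\sum_{e\in A}y_eDF_e(x),\qquad y_eF_e(x)=0,\ e\in A.$$

A C-stationary point $\bar x$ is *strongly stable* if there is $\bar\delta>0$ with the following property. For each $\delta\in(0,\bar\delta]$, every problem sufficiently close to $\bar P$ on the closed ball of radius $\bar\delta$ around $\bar x$ has exactly one C-stationary point in this ball, and this point is within distance $\delta$ of $\bar x$.

Let $\bar x$ be C-stationary, let $G$ be the $N\times n$ matrix with rows $D\bar F_e(\bar x)$, and define

$$\mathcal A=\{y\in\mathbb R^A:\ G^Ty=D\bar f(\bar x)^T\},\qquad U=\ker G^T,\qquad \mathcal L=\mathcal A\cap C.$$

The elements of $\mathcal L$ are the *Lagrange vectors*. We have $\dim\mathcal A\ge N-n$, and MPCC-LICQ means $\dim\mathcal A=0$. A letter $e$ *vanishes* at $y$ if $y_e=0$, and a pair vanishes if both of its letters do. The *sign* at $y\in C$ of a nonvanishing pair is the sign of $y_e+y_{e^*}$.

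A Lagrange vector $y$ is *basic* if the rows of $G$ are linearly independent after deletion of the letters which vanish at $y$; see [3, Lemma 4.1]. So at least $N-n$ letters vanish at a basic vector. We use the following conditions.

- **A1** $U\cap C=\{0\}$.
- **A2** No pair vanishes at a basic Lagrange vector.
- **A3** Exactly $N-n$ letters vanish at each basic Lagrange vector.

Condition A1 is the constraint qualification C-MFCQ [3, Lemma 3.3]. **It is assumed throughout the paper.** By the usual normalization argument, it implies that the multipliers at C-stationary points $x^\nu\to\bar x$ of problems $P^\nu\to\bar P$ are bounded and accumulate only in $\mathcal L$. Conditions A2 and A3 are assumed only where stated. The latter is condition (2) of [3, Theorem 6.1].

**Theorem 2.1**

(a) [3, Corollary 3.1] *If $\bar x$ is strongly stable, then it has a neighborhood in which every $P$ close to $\bar P$ has exactly one C-stationary point $\hat x(P)$. This point is strongly stable for $P$.*

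(b) [5, Theorem 3.1] *If $\bar x$ is strongly stable and MPCC-LICQ holds, then no pair vanishes at the Lagrange vector.*

(c) [3, Theorem 4.1] *Every $y\in\mathcal L$ is a convex combination of basic Lagrange vectors whose letter coordinates lie in one closed orthant. In particular, the letters vanishing at $y$ all vanish at some basic vector.*

## 3 Patterns and multiplier systems

A *word* is an element $w$ of $\prod_{m\in B}\{r_m,s_m,+,-\}$. Let $Z(w)$ be the transversal formed by its letters and let

$$C_w=\{y\in\mathbb R^A:\ y_e=0\text{ for }e\in Z(w),\ \ w_{m(e)}\,y_e\ge0\text{ if }w_{m(e)}\in\{+,-\}\}\subset C.$$

**Definition 3.1** A word $w$ is a *pattern* at $\bar x$ if there are problems $P^\nu\to\bar P$ with C-stationary points $x^\nu\to\bar x$ such that MPCC-LICQ holds at $x^\nu$, the constraints in $Z(w)$ are inactive at $x^\nu$, and both multipliers of every other pair $m$ are nonzero and have the sign $w_m$. The set of patterns is denoted by $\mathcal W$.

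**Definition 3.2** A *coloring* is a map $\chi:B\to\{+,-\}$; a letter has the color of its pair. A coloring is *compatible* with a set of words if each sign occurring in position $m$ equals $\chi(m)$. The *mixture* of $w$ and $w'$ is the word which agrees with $w$ on $\chi^{-1}(+)$ and with $w'$ on $\chi^{-1}(-)$. A set of words *splits along $\chi$* if $\chi$ is compatible with it and it is closed under mixtures. It *splits* if it splits along some coloring.

Thus, splitting along $\chi$ means that the set is a Cartesian product $\mathcal W_+\times\mathcal W_-$ with

$$\mathcal W_+\subset\prod_{\chi(m)=+}\{r_m,s_m,+\},\qquad \mathcal W_-\subset\prod_{\chi(m)=-}\{r_m,s_m,-\}.$$

By a *system* we mean any affine subspace $\mathcal A\subset\mathbb R^A$ which meets $C$ and whose direction space $U$ satisfies A1. Let $Z$ be a transversal which vanishes at some point of $\mathcal L=\mathcal A\cap C$. The *link* $\mathcal A_Z$ is the system obtained from $\{y\in\mathcal A:y_e=0,\ e\in Z\}$ by deleting the coordinates in $Z$ and removing from $B$ the pairs touched by $Z$. If $\mathcal A$ belongs to an MPCC, then $\mathcal A_Z$ belongs to the problem in which a small positive constant is added to $F_e$, $e\in Z$.

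**Lemma 3.1** *Let $\mathcal A'\subset\mathcal A$ be an affine subspace with $\dim\mathcal A'\ge N-n$, and let $\mathcal A^\nu\to\mathcal A'$ be affine subspaces of the same dimension. Then there are problems $P^\nu\to\bar P$, with the same constraint values at $\bar x$, whose affine spaces of multipliers at $\bar x$ are $\mathcal A^\nu$. For large $\nu$ they satisfy A1, and $\mathcal A^\nu$ meets only those cones $C_w$ which $\mathcal A$ meets.*

*Proof* Let $U'$ be the direction space of $\mathcal A'$ and fix $y\in\mathcal A'$. Write $\mathcal A^\nu=y^\nu+S_\nu U'$ with $y^\nu\to y$ and matrices $S_\nu$ tending to the identity. Since $\dim U-\dim U'\le n-\operatorname{rank}G$, there is a linear map $\Lambda:\mathbb R^A\to(\operatorname{range}G^T)^\perp$ with $U\cap\ker\Lambda=U'$. The matrix

$$G_\nu^T=(G^T+\nu^{-1}\Lambda)S_\nu^{-1}$$

has kernel $S_\nu U'$. Add linear functions of $x-\bar x$ to the data so that $G$ becomes $G_\nu$ and the gradient of the objective becomes $G_\nu^Ty^\nu$. This gives $P^\nu$.

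Since $C$ is a closed cone, A1 persists and the sets $\mathcal A^\nu\cap C$ are uniformly bounded for large $\nu$. The last assertion follows because the finitely many cones $C_w$ are closed. □

**Lemma 3.2** *A word $w$ is a pattern if and only if $|Z(w)|\ge N-n$ and $\mathcal A\cap C_w\ne\emptyset$.*

*Proof* For a pattern, MPCC-LICQ at $x^\nu$ gives the inequality, and the multipliers accumulate in $\mathcal A\cap C_w$. Conversely, let $|Z(w)|\ge N-n$ and $y\in\mathcal A\cap C_w$. Pass to the link of $Z(w)$, where at most $n$ constraints are active. Now apply Lemma 3.1 to the subspace $\{y\}$, moving $y$ into the relative interior of $C_w$. □

We call a system *stable* if it belongs to a strongly stable C-stationary point of some MPCC in $n$ variables. Theorem 2.1(a) and Lemma 3.1 yield the following.

**Corollary 3.1** *Let $\mathcal A$ be stable. Then its links are stable. If $\mathcal A'\subset\mathcal A$ is an affine subspace of dimension at least $N-n$, then every sufficiently close affine subspace of the same dimension which meets $C$ is a stable system.*

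## 4 Bases and pivots

Let $\mathcal A$ be a system of dimension $d$. We call it *simple* if at most $d$ letters vanish at each point of $\mathcal L$. In this section and the next, all systems are simple. Let $a_e$ be the orthogonal projection of the $e$th unit vector onto $U$, so that $\langle a_e,\alpha\rangle=\alpha_e$ for $\alpha\in U$.

**Definition 4.1** A *basis* is a transversal with $d$ elements which vanishes at some point of $\mathcal L$.

**Lemma 4.1** *Every transversal which vanishes at a point of $\mathcal L$ is contained in a basis. For each basis $v$, the vectors $a_e$, $e\in v$, are linearly independent.*

*Proof* Let the transversal $Z$ vanish at $y\in\mathcal L$ and at some $\alpha\in U\setminus\{0\}$. Choose $w$ with $Z(w)=Z$ and $y\in C_w$. Since $\alpha\notin C$, the ray $y+t\alpha$, $t\ge0$, leaves $C_w$. At its last point in $C_w$, a letter of a pair not touched by $Z$ vanishes. If $|Z|<d$, such an $\alpha$ exists and $Z$ can be enlarged. If $|Z|=d$, simplicity shows that no such $\alpha$ exists. □

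Consequently, a basis $v$ vanishes at a unique point $y^v\in\mathcal A$, and no other letter vanishes there. There is a unique word $w(v)$ with letter set $v$ and $y^v\in C_{w(v)}$. The *sign of a pair in $v$* is its sign in $w(v)$; only the pairs not touched by $v$ have one. Put

$$K_v=\operatorname{cone}\{a_e:e\in v\}.$$

Let $e\in v$ and choose $\alpha\in U$ which vanishes on $v-e$ and satisfies $\alpha_ey^v_{e^*}>0$. Since $\alpha\notin C$, there is a smallest $t>0$ at which a letter $k$ of a pair not touched by $v-e$ vanishes at $y^v+t\alpha$. Up to this point the ray stays in $\mathcal L$. By simplicity, $k$ is unique. We call the passage from $v$ to the basis $v'=v-e+k$ the *pivot of $v$ at $e$*. It *retains* the letters of the *ridge* $v-e$.

Pairs touched by neither basis keep their signs. Moreover, $y^{v'}_{k^*}$ has the sign of $y^v_k$, so the pivot of $v'$ at $k$ leads back to $v$. The pivot is *coherent* if $K_v$ and $K_{v'}$ lie on opposite sides of their common facet. This means $\alpha_e\alpha_k<0$ or, equivalently, $y^v_{e^*}y^v_k>0$. There are two kinds of pivots.

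- A *swap* has $k=e^*$. It is always coherent.
- An *exchange* has $k\neq e^*$. Here, the pair $m(e)$ acquires the sign of $y^v_{e^*}$ and the pair $m(k)$ loses its sign. The exchange is coherent if and only if these two signs agree. It is then called *positive* or *negative* accordingly.

The link $\mathcal A_Z$ is a simple system of dimension $d-|Z|$. Its bases are the sets $v\setminus Z$ with $v\supset Z$, its pivots are those retaining $Z$, and its cones are the projections of the $K_v$ along $\operatorname{span}\{a_e:e\in Z\}$.

**Definition 4.2** A simple system is *univalent* if the cones $K_v$ have pairwise disjoint interiors in $U$.

A point of $U$ is *generic* if it is on the boundary of no $K_v$.

**Lemma 4.2**

(a) *If all pivots are coherent, then all generic points lie in the same number $\kappa\ge1$ of cones.*

(b) *Let $\mathcal A$ be univalent. Then all pivots are coherent, each ridge lies in exactly two bases, any two bases are joined by pivots, and all links are univalent. The cones form a complete simplicial fan: they cover $U$, and $K_v\cap K_{v'}=\operatorname{cone}\{a_e:e\in v\cap v'\}$.*

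*Proof* (a) Join two generic points by a path which avoids the faces of codimension two and crosses the facets transversally. At each crossing, the pivots match the cones being left with the cones being entered.

(b) Two cones on the same side of a common facet have a common interior point. This proves the first two assertions. Hence $\kappa=1$, the cones cover $U$, and a path as in (a) gives a sequence of pivots. If two cones of $\mathcal A_Z$ had a common interior point, adding a large multiple of $\sum_{e\in Z}a_e$ would give one for two cones of $\mathcal A$.

Finally, let $b\in K_v\cap K_{v'}$ be a combination of the $a_e$, $e\in Z\subset v$, with positive coefficients. Since the cones of $\mathcal A_Z$ cover their space, the cones $K_u$, $u\supset Z$, cover a neighborhood of $b$. One of them meets the interior of $K_{v'}$ and therefore equals $K_{v'}$, with $u=v'$. Thus, $Z\subset v'$. □

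**Lemma 4.3** *Let the system of $\bar P$ at $\bar x$ be simple. If $\bar x$ is strongly stable, then the system is univalent. The converse holds if $d=N-n$.*

*Proof* Let $\bar x$ be strongly stable, and suppose that $\sum t_ea_e=\sum t'_ea_e$, where the supports of $t,t'\ge0$ are different bases $v,v'$. Then $t'-t$ is orthogonal to $U$, so $t'-t=Gz$ for some $z$. After adding a small multiple of $\|x-\bar x\|^2$ to $\bar f$, we may assume that the Hessian of $\bar f-\sum y^{v'}_e\bar F_e$ at $\bar x$ is nondegenerate on $\ker G$. By Lemma 4.1, the rows of $G$ outside $v'$ form a basis of its row space. Hence, by the implicit function theorem, the equations

$$D\bar f(x)=\sum_{e\in A\setminus v'}y_eD\bar F_e(x),\qquad \bar F_e(x)+\varepsilon t_e=0,\ \ e\in A\setminus v',$$

have a differentiable solution $(x(\varepsilon),y(\varepsilon))$ through $(\bar x,y^{v'})$, and $G\dot x(0)=Gz$. For $e\in v'$ and small $\varepsilon>0$ we get

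$$\bar F_e(x(\varepsilon))+\varepsilon t_e=\varepsilon t'_e+o(\varepsilon)>0.$$

So $x(\varepsilon)$ and $\bar x$ are both C-stationary for the constraints $\bar F+\varepsilon t$. Their sets of inactive letters are $v'$ and $v$, so they are different. This contradicts strong stability.

Now let the system be univalent and $d=N-n$, so that $G$ is injective. Let $\Theta$ be the set of all $t\ge0$ in $\mathbb R^A$ whose support lies in a basis. For $P$ close to $\bar P$ and $x$ close to $\bar x$ we have

$$x\text{ is C-stationary}\iff F(x)\in\Theta.\tag{4.1}$$

Indeed, "$\Rightarrow$" follows from Lemma 4.1 because multipliers accumulate in $\mathcal L$. If $F(x)\ge0$ is supported in a basis $v$, then the $n$ gradients outside $v$ are independent. The resulting multiplier vanishes on $v$ and is close to $y^v$, so it lies in $C$.

By Lemma 4.2, each $b\in\mathbb R^A$ has a unique representation $b=t-Gz$ with $t\in\Theta$. The map $\Psi:b\mapsto z$ is continuous and piecewise linear, hence Lipschitz. By (4.1), $\bar x+z$ is C-stationary if and only if

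$$z=\Psi\big(F(\bar x+z)-Gz\big).$$

For $P$ close to $\bar P$, the right-hand side has Lipschitz constant at most $1/2$ on a fixed small ball, and its value at $z=0$ tends to $0$ as $P\to\bar P$. The contraction principle yields strong stability. □

## 5 Splitting of univalent systems

Replacing $\mathcal A$ by $-\mathcal A$ reverses all signs and preserves bases and cones. The words "by symmetry" refer to this operation. In this section, compatibility and splitting refer to the set of words $w(v)$. For a compatible coloring, a pivot is coherent if and only if it replaces a letter by one of the same color.

**Lemma 5.1** *Let $\chi$ be compatible, $v$ a basis and $e\notin v$ a letter. Then $y^v_e$ has the sign $\chi(m(e))$, except possibly when $e^*\in v$ and the pivot of $v$ at $e^*$ is a swap.*

*Proof* If $e^*\notin v$, then $m(e)$ has the sign of $y^v_e$ in $v$. If $e^*\in v$ and the pivot at $e^*$ is an exchange, then $m(e)$ has this sign in the new basis. □

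**Lemma 5.2** *A univalent system splits along every compatible coloring.*

*Proof* First, let $d=2$ and suppose that a basis $\{e_0,e_1\}$ has the colors $+,-$. List the rays of the fan in cyclic order as $e_0,\dots,e_{M-1}$. Pivots preserve colors, so the colors alternate and $M\ge4$ is even. Suppose that $M\ge6$, and put

$$u=\{e_0,e_1\},\qquad u'=\{e_3,e_4\},\qquad \alpha=y^u-y^{u'}\in U.$$

The pivots of $u$ introduce $e_2$ and $e_{M-1}$, and those of $u'$ introduce $e_2$ and $e_5$. So the exception in Lemma 5.1 does not occur for the letters of $u$ at $u'$, or vice versa. We obtain

$$\alpha_{e_0}<0,\qquad\alpha_{e_1}>0,\qquad\alpha_{e_3}<0,\qquad\alpha_{e_4}>0.$$

But the linear function $\langle\cdot,\alpha\rangle$ cannot alternate in sign on four cyclically ordered rays of a plane. Hence $M=4$.

For general $d$, apply this to the two-dimensional links. It shows that a pivot at a letter of color $-$, followed by one of color $+$, can be replaced by two pivots with the colors in the opposite order. Hence, any two bases $v',v$ are joined by pivots of color $+$ followed by pivots of color $-$. The basis between the two parts has the letters of color $+$ of $v$ and the letters of color $-$ of $v'$. Its word is the mixture of $w(v)$ and $w(v')$. □

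The next lemma is the central step.

**Lemma 5.3** *A univalent system has a compatible coloring.*

*Proof* Call a pair *ambiguous* if it has the sign $+$ in one basis and the sign $-$ in another. We show by induction on $d$ that there is no such pair. For $d=0$ there is only one basis. Let $d\ge1$ and suppose that an ambiguous pair exists. The proof is given in six steps.

*Step 1 For each letter $e$ of an ambiguous pair $m$, there are bases $v^+,v^-\ni e$ whose pivots at $e$ are a positive and a negative exchange, respectively.*

Let $X$ be the set of bases in which $m$ has the sign $+$. Some pivot leaves $X$, and each such pivot is a positive exchange introducing $e$ or $e^*$. Suppose that it is always $e^*$. The ridges of these pivots form a nonempty set $Y$ of bases of the link of $e^*$. Since $Y$ is the boundary of $X$ modulo 2, each ridge of this link lies in an even number of members of $Y$. So $Y$ is closed under the pivots of the link and contains all of its bases.

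Then $X$, together with the bases containing $e^*$, is closed under pivots and hence contains all bases. This is impossible, because $m$ has the sign $-$ in some basis. Thus, $v^+$ exists, and $v^-$ exists by symmetry. Since $v^+\ne v^-$, we have $d\ge2$.

*Step 2 The case $d=2$ is impossible.*

List the rays cyclically as $e_i$, $i\in\mathbb Z/M$, such that $e_0=e$, $v^+=\{e_0,e_1\}$ and $v^-=\{e_{-1},e_0\}$. By Step 1, $e^*$ is a ray $e_j$. Both pivots at $e$ are exchanges, so $3\le j\le M-3$. Put

$$u^+=\{e_1,e_2\},\qquad u^-=\{e_{-2},e_{-1}\},\qquad\alpha=y^{u^+}-y^{u^-}.$$

Then $\alpha_{e_0}>0$ and $\alpha_{e_j}>0$.

The pair $m(e_2)$ has the sign $+$ in $v^+$. In the pivot to $v^-$, either it keeps this sign, or the pivot is a positive exchange and $m(e_1)$ acquires it. The negative exchange from $v^-$ to $u^-$ removes no sign $+$. Hence, $\alpha_{e_i}<0$ for some $i\in\{1,2\}$. In the same way, $\alpha_{e_{-i'}}=y^{u^+}_{e_{-i'}}<0$ for some $i'\in\{1,2\}$. Again, a linear function alternates on four cyclically ordered rays, which is impossible.

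From now on, let $d\ge3$. A pair is *positive (negative) at the letter $h$* if it has the sign $+$ (the sign $-$) in some basis containing $h$. By the induction hypothesis for the link of $h$,

$$\text{no pair is both positive and negative at }h.\tag{5.1}$$

Give the color $-$ to the pairs which are negative at $h$, and $+$ to the others. This coloring is compatible with the link of $h$, so pivots retaining $h$ preserve it. By Lemma 5.2, for any bases $v,v'\ni h$ there is a basis $[v,v']_h$ whose word agrees with $w(v')$ on the pairs which are negative at $h$ and with $w(v)$ elsewhere.

*Step 3 Let $e$ be a letter of an ambiguous pair $m$, and let $J_e$ be the set of pairs other than $m$ touched by bases containing $e$. Then all pairs in $J_e$ are positive at $e$, or all are negative at $e$.*

Take $v^\pm$ from Step 1 and let $u^\pm$ result from their pivots at $e$. Suppose that some, but not all, pairs in $J_e$ are negative at $e$. Since pivots preserve colors, every basis containing $e$ touches pairs in $J_e$ of both kinds. Choose $h\in v^+-e$ and $g\in v^--e$ such that $m(g)$ is negative at $e$ and $m(h)$ is not.

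Let $v''\ni e$ be a basis in which $m(g)$ has the sign $-$. The basis $[v^+,v'']_e$ shows that $m(g)$ is negative at $h$. The basis $v=[v^+,v^-]_e$ contains $g$ and $h$. Therefore, $[u^+,v]_h$ contains $g$, and $m$ has the sign $+$ in it. As $g\in u^-$, this contradicts (5.1) for $g$.

By symmetry, it remains to exclude that no pair in $J_e$ is positive or negative at $e$. In this case $|J_e|=d-1$, all pivots retaining $e$ are swaps, and $\tau+e$ is a basis for each transversal $\tau$ of $J_e$. By (5.1), the transversals $\tau^\pm=v^\pm-e$ are disjoint for every possible choice of $v^\pm$. Hence, they are unique. It follows that $\tau+e^*$ is a basis if and only if $\tau\notin\{\tau^+,\tau^-\}$.

Let $g\in\tau^+$, choose $h\in\tau^+-g$, and put $\tau=\tau^+-g+g^*$. Then $\tau+e^*$ is a basis, and its pivot at $g^*$ is an exchange. If this exchange were negative, $m(g)$ would be negative at $h$. Since $m$ is positive at $h$, the set

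$$[\tau+e^*,v^+]_h=\tau^++e^*$$

would be a basis, which it is not. So every pair in $J_e$ is positive at $e^*$. By symmetry, it is also negative at $e^*$, contrary to (5.1). This completes Step 3.

According to Step 3, we call each letter of an ambiguous pair a *plus letter* or a *minus letter*. An exchange which retains a plus letter is positive, and one which retains a minus letter is negative. Moreover, if $e$ is such a letter and $J\ni m(e)$ is a set of $d$ pairs, then

$$\text{some transversal of }J\text{ which contains }e\text{ is not a basis.}\tag{5.2}$$

Otherwise, these transversals would be closed under pivots retaining $e$. They would then be all the bases containing $e$, and no pair in $J_e$ would have a sign in any of them.

*Step 4 Some basis contains a plus letter and a minus letter.*

By symmetry, assume that a plus letter $e$ exists. By Step 1 and the connectedness of the link of $e$, there are bases $v$ and $v'=v-g+g'$, both containing $e$, such that the pivot at $e$ is a negative exchange for $v$ but not for $v'$. Let $u=v-e+k$ result from this exchange and choose $h\in v\setminus\{e,g\}$.

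The pairs $m(e)$ and $m(k)$ are negative at $h$. If $m(g)$ were not negative at $h$, the same would hold for $m(g')$. Then $[v',u]_h=v'-e+k$ would be a basis in which $m(e)$ has the sign $-$, contrary to the choice of $v'$. So $m(g)$ is negative at $h$. It is positive at $e$, and therefore ambiguous. The negative exchange from $v$ to $u$ retains $g$, so $g$ is a minus letter.

*Step 5 There is a set $J$ of $d$ pairs, each with one plus letter and one minus letter, such that every transversal of $J$ containing both kinds of letters is a basis.*

Let a basis contain a plus letter $e$ and a minus letter $g$, and let $J$ be the set of pairs it touches. All pivots retaining $e$ and $g$ are swaps. Hence,

$$\text{the bases containing }e,g\text{ are exactly the transversals of }J\text{ containing }e,g.\tag{5.3}$$

Every other pair $j\in J$ is positive at $e$ and negative at $g$, so it is ambiguous. If both letters of $j$ were plus letters, we could apply (5.3) to each of them together with $g$. This would contradict (5.2) for $g$. By symmetry, $j$ has one plus letter $p_j$ and one minus letter $q_j$.

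The same argument now applies to $(e,q_j)$ and $(p_j,g)$ in place of $(e,g)$. Since $d\ge3$, repetition shows that every $j\in J$ has letters $p_j,q_j$ of the two kinds, and that (5.3) holds for $p_i,q_j$ whenever $i\ne j$. This proves Step 5.

*Step 6 The contradiction.*

Write $J=\{1,\dots,d\}$ and call the bases from Step 5 *mixed*. They are the vertices of a $d$-cube without two opposite ones. Since $d\ge3$, they are connected by swaps, so each pair outside $J$ has the same sign in all of them.

By (5.2), $\pi=\{p_1,\dots,p_d\}$ is not a basis. So the pivot of $\pi-p_1+q_1$ at $q_1$ is an exchange, and it is positive because it retains $p_2$. It leads to a basis

$$v=\{k,p_2,\dots,p_d\},\qquad m(k)\notin J.$$

For $j\ge2$, the pivot of $v$ at $p_j$ retains $k$ and some $p_i$. By (5.3) it is not a swap. So it is a positive exchange, which means $y^v_{q_j}>0$. Thus, $y^v\ge0$ on all letters of $J$. By symmetry, a negative exchange from $\{p_1,q_2,\dots,q_d\}$ gives a basis $v'=\{k',q_2,\dots,q_d\}$ with $y^{v'}\le0$ on all letters of $J$.

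In the mixed bases, $m(k)$ has the sign $+$ and $m(k')$ has the sign $-$. So these pairs are different, $m(k)$ has the sign $+$ in $v'$, and $m(k')$ has the sign $-$ in $v$. For $\alpha=y^v-y^{v'}$ we get

$$\alpha_k<0,\qquad\alpha_{k'}<0,\qquad\alpha_{p_j}\ge0,\ \ j\in J.$$

The open half-space $\{b\in U:\langle b,\alpha\rangle<0\}$ meets the interiors of $K_v$ and $K_{v'}$, but it meets none of the cones spanned by the ridges $\pi-p_j$. A generic path in this half-space joins $v$ to $v'$ by pivots which use none of these ridges.

On the other hand, the fan triangulates a sphere of dimension $d-1\ge2$, and the ridges $\pi-p_j$ form a $(d-2)$-cycle modulo 2. This cycle is the boundary of a set $X$ of bases. A pivot enters or leaves $X$ exactly when it uses one of these ridges. The route from $v$ through the mixed bases to $v'$ does so exactly once, namely in its first pivot. Hence, exactly one of $v,v'$ lies in $X$. This contradicts the preceding paragraph. □

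**Theorem 5.1** *A simple system is univalent if and only if its set of words $w(v)$ splits. In this case, it splits along every compatible coloring.*

*Proof* By Lemmas 5.2 and 5.3, it remains to show that splitting implies univalence. We use induction on $d$, the case $d=0$ being trivial. Links inherit the splitting, so the links of letters are univalent. Every mixture has $d$ letters, so the number of letters of each color is the same in all bases. Hence, all pivots are coherent.

Suppose that $\kappa\ge2$ in Lemma 4.2(a), and let $e$ be a letter of some basis. The cones of the bases containing $e$ have disjoint interiors. Considering generic points near $a_e$, we find a basis $v'\not\ni e$ with

$$a_e=\sum_{g\in v'}t_ga_g,\qquad t_g\ge0.\tag{5.4}$$

No letter $h\in v'$ lies in a basis $v\ni e$. Otherwise, in the fan of the link of $h$, the image of $a_e$ would lie in the cones of $v-h$ and of $v'-h$. It would then lie in the cone of $(v\cap v')-h$, contrary to the linear independence of $a_g$, $g\in v$.

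If the bases had letters of both colors, a mixture would contain $e$ and a letter of $v'$. So, by symmetry, we may assume that all letters of bases have the color $+$. No swap of $v'$ introduces $e$, since its coherence would contradict (5.4). Lemma 5.1 gives $y^{v'}_e>0$.

Choose a basis $v\ni e$. If $e^*\in v'$, choose it so that its pivot at $e$ is an exchange. This is possible: otherwise, the bases of the link of $e$ would form a set of bases of the link of $e^*$ which is closed under pivots. This set would contain $v'-e^*$, and a swap of $v'$ would introduce $e$.

Now no letter of $v'$ belongs to $v$ or is introduced by a swap of $v$. By Lemma 5.1, $y^v_g>0$ for all $g\in v'$. The scalar product of (5.4) with $y^v-y^{v'}$ gives

$$0>-y^{v'}_e=\sum_{g\in v'}t_gy^v_g\ge0,$$

a contradiction. Hence $\kappa=1$. □

## 6 Main results

We now drop the assumption that $\mathcal A$ is simple. Splitting is a property of two words at a time, and the next lemma keeps two given words while making the system simple.

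**Lemma 6.1** *Let $\mathcal A$ be stable and $d=\max\{1,N-n\}$. Let $y\in\mathcal A\cap C_w$ and $y'\in\mathcal A\cap C_{w'}$ be different points. Assume that $Z(w)$ and $Z(w')$ are different sets with $d$ elements, or that both are empty. Then there is a univalent system of dimension $d$ which meets the relative interiors of $C_w$ and $C_{w'}$, and which meets only those cones of words which $\mathcal A$ meets.*

*Proof* Take a $d$-dimensional affine subspace of $\mathcal A$ through $y$ and $y'$. Move it slightly so that these points enter the relative interiors of $C_w$ and $C_{w'}$ and have no vanishing letters outside $Z(w)$ and $Z(w')$, respectively.

If the two sets are different, the difference of the two points is now nonzero on each of them. Tilt the other $d-1$ directions so that the projections of the subspace onto the coordinates $Z(w)$ and $Z(w')$ are bijective. In both cases, the intersections with the two relative interiors now persist under small perturbations.

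After a last generic perturbation, no point has $d+1$ vanishing coordinates, so the system is simple. The assertion follows from Lemma 3.1, Corollary 3.1 and Lemma 4.3. □

**Lemma 6.2** *Let $\mathcal A$ be stable and $d=\max\{1,N-n\}$.*

(a) *If $w\in\mathcal W$ and $y\in\mathcal A\cap C_w$, then no pair which has a sign in $w$ vanishes at $y$.*

(b) *A pattern is determined by its letters.*

(c) *Let $\dim\mathcal A\ge1$, and let more than $d$ pairs have a vanishing letter at $y\in\mathcal L$. Then these pairs do not vanish and have a common sign at $y$. Each of them has this sign in some pattern.*

*Proof* (a) By Corollary 3.1, the subspace $\{y\}$ of the link of $Z(w)$ is stable. Apply Theorem 2.1(b).

(b) Let $w\ne w'$ be patterns with the same letter set $Z$. By (a), the corresponding points $y,y'$ are different. Apply Lemma 6.1 in the link of $Z$, where at most $n$ constraints are active. We get a univalent line which meets the interiors of two different cones without letters. These intersections are disjoint bounded open intervals. Their endpoints give at least three bases, whereas a fan in dimension one has only two maximal cones.

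(c) Given one of these pairs, choose $d$ vanishing letters from $d$ other pairs. They are the letters of a pattern $w$ with $y\in C_w$. By (a), the given pair does not vanish, and it has its sign in $w$.

Suppose that $y_e=y_g=0$ and $y_{e^*}>0>y_{g^*}$. After passing to the link of $d-1$ further vanishing letters, we have $N-n\le1\le\dim\mathcal A$. Take a line in $\mathcal A$ through $y$ and move it slightly to a line $\tilde y+\mathbb R\alpha$ with the following properties: $\tilde y\in C$, exactly the letters $e,g$ vanish at $\tilde y$, all coordinates of $\alpha$ are nonzero, $\alpha_e>0$, and no other point has two vanishing letters.

For small $\eta>0$, let $\ell_1$ arise from this line by adding $\eta$ to the coordinate $e$, and let $\ell_2$ arise by subtracting $\eta$ from the coordinate $g$. Both are simple and stable, hence univalent. The set $\{g\}$ is a basis of $\ell_1$ and $\{e\}$ is a basis of $\ell_2$.

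If $\alpha_g>0$, then $\{e\}$ is a second basis of $\ell_1$ with the same cone as $\{g\}$. If $\alpha_g<0$, then $\tilde y+t\alpha$ is interior to $C$ for small $t>0$. The first letter $k$ which vanishes for some $t>0$ differs from $e$ and $g$, and $\{k\}$ is a basis of both lines. Its cone coincides with that of $\{e\}$ or that of $\{g\}$. Both cases contradict univalence. □

We can now answer the question from the introduction.

**Theorem 6.1** *Assume A1 and let $\bar x$ be strongly stable. Then $\mathcal W$ has a compatible coloring, and it splits along every such coloring. Moreover, if MPCC-LICQ fails and letters of both colors occur in $\mathcal W$, then every pattern has exactly $N-n$ letters.*

*Proof* We use Lemma 3.2 throughout. If $\dim\mathcal A=0$, then $N\le n$ and $\mathcal W$ is a product of sets of states, one for each pair. By Theorem 2.1(b), each factor contains exactly one sign, and the assertion follows.

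Let $\dim\mathcal A\ge1$ and $d=\max\{1,N-n\}$, and let $\mathcal V$ be the set of patterns with exactly $d$ letters. Note that letters of a pattern can be replaced by suitable signs, as long as at least $N-n$ letters remain.

*Step 1* Suppose that two patterns $w,w'$ have opposite signs at some pair. If $N\le n$, we replace all their letters by signs and contradict Lemma 6.2(b). Otherwise, we may assume $w,w'\in\mathcal V$. By Lemma 6.2(a) and (b), they have different letter sets and belong to different points of $\mathcal A$. Then Lemma 6.1 contradicts Lemma 5.3. So a compatible coloring exists. Fix any such coloring $\chi$.

*Step 2* We show that the mixture $w''$ of two different words $w,w'\in\mathcal V$ lies in $\mathcal V$. By Lemma 6.2(b), $Z(w)\ne Z(w')$. Take $y\in\mathcal A\cap C_w$ and $y'\in\mathcal A\cap C_{w'}$.

If $y\ne y'$, consider the system from Lemma 6.1. The words of its bases include $w,w'$ and belong to $\mathcal V$, so $\chi$ is compatible with them. By Theorem 5.1, $w''$ is one of them.

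If $y=y'$, then $y\in C_{w''}$ and we only have to count letters. If exactly $d$ pairs have a vanishing letter at $y$, then $w$, $w'$ and $w''$ have their letters in these $d$ positions. If there are more such pairs, they all have the same color by Lemma 6.2(c). Then $Z(w'')$ equals $Z(w)$ or $Z(w')$.

Thus, $\mathcal V$ splits along $\chi$. In particular, the number of letters of each color is constant on $\mathcal V$.

*Step 3* If $N>n$ and no pattern has more than $d$ letters, then $\mathcal W=\mathcal V$ and both assertions hold. Otherwise, all letters in $\mathcal V$ have one color. For $N\le n$ this follows from $d=1$. If a pattern has more than $d$ letters, it follows from Lemma 6.2(c), which provides a word in $\mathcal V$ with letters of one color.

Every letter of a pattern occurs in some word of $\mathcal V$. Hence, all patterns coincide on the pairs of the other color, and $\mathcal W$ splits along $\chi$. □

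Under A3 the converse holds as well.

**Theorem 6.2** *Assume A1 and A3. Then the patterns are obtained from the basic Lagrange vectors at which no pair vanishes, by recording for each pair its vanishing letter or, if there is none, its sign. The following statements are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\mathcal W$ splits.*

*Proof* By A3, $G$ has rank $n$, so $\dim\mathcal A=N-n$. By Theorem 2.1(c), the system is simple. Its points $y^v$ are the basic vectors at which no pair vanishes, and Lemma 3.2 shows that $\mathcal W$ consists of the words $w(v)$. Now apply Lemma 4.3 and Theorem 5.1. □

**Example 6.1** Let $n=4$ and $\bar x=0$, and consider

$$\min\ 2x_2+x_3+4x_4$$
$$\text{s.t.}\quad\min\{x_1+x_3,\,x_1\}=0,\quad\min\{x_2-x_1,\,x_2+x_1\}=0,\quad\min\{x_3+x_4,\,x_4\}=0.$$

Denote the multipliers of $r_m,s_m$ by $\rho_m,\sigma_m$. The plane $\mathcal A$ is given by

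$$\rho_2=1+\tfrac12(\rho_1+\sigma_1),\quad\sigma_2=1-\tfrac12(\rho_1+\sigma_1),\quad\rho_3=1-\rho_1,\quad\sigma_3=3+\rho_1.$$

On $U\cap C$, the second and third pairs force $\rho_1+\sigma_1=0$ and $\rho_1=0$, so A1 holds. The set $\mathcal L$ is described by

$$\rho_1\sigma_1\ge0,\qquad|\rho_1+\sigma_1|\le2,\qquad\rho_1\le1.$$

It consists of a quadrilateral and a triangle with one common point. The basic Lagrange vectors are as follows.

| $\rho_1$ | $\sigma_1$ | $\rho_2$ | $\sigma_2$ | $\rho_3$ | $\sigma_3$ | pattern |
|---|---|---|---|---|---|---|
| 0 | 2 | 2 | 0 | 1 | 3 | $(r_1,s_2,+)$ |
| 1 | 1 | 2 | 0 | 0 | 4 | $(+,s_2,r_3)$ |
| 1 | 0 | 3/2 | 1/2 | 0 | 4 | $(s_1,+,r_3)$ |
| −2 | 0 | 0 | 2 | 3 | 1 | $(s_1,r_2,+)$ |
| 0 | −2 | 0 | 2 | 1 | 3 | $(r_1,r_2,+)$ |
| 0 | 0 | 1 | 1 | 1 | 3 | none |

So A3 holds and A2 fails. No pattern contains the sign $-$, and $\bar x$ is strongly stable by Theorem 6.2. Nevertheless, $\mathcal L$ is not convex, and both multipliers of the first pair are negative inside the triangle.

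We turn to the shape of $\mathcal L$ under A2. By Theorem 2.1(c), no pair then vanishes anywhere on $\mathcal L$. Regarding a coloring as a word without letters, we see that $\mathcal L$ is the disjoint union of the compact polytopes $\mathcal L_\chi=\mathcal A\cap C_\chi$. If $\mathcal L$ is convex, it equals one $\mathcal L_\chi$, and we give a facet defined by $y_e=0$ the sign $\chi(m(e))$. The proofs below show that this sign is well defined in the cases where we use it.

**Definition 6.1** A polytope with a sign on each facet is a *signed product* if it is combinatorially equivalent to a product $Q_+\times Q_-$ of simple polytopes, in such a way that the positive facets come from the facets of $Q_+$ and the negative ones from those of $Q_-$. A factor may be a point.

**Theorem 6.3** *Assume A1, A2 and A3. Then the following statements are equivalent:*

(i) *$\bar x$ is strongly stable.*

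(ii) *$\mathcal L$ is convex and is a signed product.*

*Proof* The letters vanishing at a point of $\mathcal L$ form a transversal, so they lie in a basis. By Lemma 4.1, each nonempty $\mathcal L_\chi$ is therefore a simple polytope of dimension $N-n$. Its vertices are the points $y^v$ which it contains, and the facets through $y^v$ correspond bijectively to the letters of $v$.

Assume (i). By Lemmas 4.2 and 4.3, all points $y^v$ are joined by pivot segments, which lie in $\mathcal L$. So $\mathcal L=\mathcal L_\chi$ for one coloring $\chi$, and this coloring is compatible. By Theorem 6.1, the set of bases has the form

$$\{v_+\cup v_-:\ v_+\in\mathcal Z_+,\ v_-\in\mathcal Z_-\},\tag{6.1}$$

where the members of $\mathcal Z_\pm$ consist of letters of color $\pm$. Fix a basis $v_+\cup v_-$. Let $Q_+$ be the face on which $v_-$ vanishes, and $Q_-$ the face on which $v_+$ vanishes. Their vertex–facet incidences are given by $\mathcal Z_+$ and $\mathcal Z_-$. So (6.1) says that $\mathcal L$ has the incidences of $Q_+\times Q_-$, which proves (ii).

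Conversely, (ii) implies (6.1), and Theorem 6.2 applies. □

**Corollary 6.1** *A polytope $Q$ of dimension $d\ge1$ with signed facets is affinely equivalent, with signs, to the set of Lagrange vectors at a strongly stable C-stationary point satisfying A1 and A2 if and only if all its facets have the same sign or it is a signed product.*

*Proof* At such a point MPCC-LICQ fails and $\mathcal L=\mathcal L_\chi$ for a compatible coloring $\chi$. If A3 holds, apply Theorem 6.3. Otherwise, some basic vector gives a pattern with more than $N-n$ letters. By Theorem 6.1, all letters in $\mathcal W$ have the same color. A letter which defines a facet vanishes at a basic vector, so it occurs in $\mathcal W$. Hence, all facets have the same sign.

Conversely, write $Q=\{z\in\mathbb R^d:b_m(z)\ge0,\ m=1,\dots,l\}$ with one affine function for each facet, and let $\chi(m)$ be the sign of this facet. Choose $\mu$ larger than all values of the $b_m$ on $Q$. Let $\mathcal A\subset\mathbb R^{2l}$ be parametrized by

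$$\rho_m=\chi(m)\,b_m(z),\qquad\sigma_m=\chi(m)\,(\mu-b_m(z)),\qquad z\in\mathbb R^d.$$

Put $n=2l-d$, take a $2l\times n$ matrix $G$ for which $\ker G^T$ is the direction space of $\mathcal A$, and fix $y\in\mathcal A$. The MPCC with $F(x)=Gx$ and $f(x)=y^TGx$ has the system $\mathcal A$ at $\bar x=0$, and $\mathcal L$ is the image of $Q$. Since $\rho_m+\sigma_m$ is a nonzero constant on $\mathcal A$, both A1 and A2 hold.

If $Q$ is a signed product, then A3 holds and Theorem 6.3 applies. If all facets have one sign, we may assume by symmetry that it is $+$, and we add $\|x\|^2$ to $f$. Then $\mathcal L=\{(\rho,\sigma)\in\mathcal A:\rho\ge0\}$, every $\rho_m$ vanishes at some vertex, $\sigma>0$ on $\mathcal L$, and the Hessian of the Lagrange function is positive definite. Under A1 and A2, these properties imply strong stability by [3, Theorem 6.2]. □

Under A1 and A2, the set $\mathcal L$ at a strongly stable point is always a polytope [3, Corollary 6.3]. So, apart from single points, Corollary 6.1 lists all sets of Lagrange vectors which occur there.

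**Example 6.2** In [3, Example 6.2], the bases are $\{s_1,s_3\}$, $\{s_1,r_3\}$, $\{r_2,s_3\}$ and $\{r_2,r_3\}$. The pairs 1 and 2 are negative and the pair 3 is positive. Thus,

$$\mathcal W=\{(s_1,-),(-,r_2)\}\times\{r_3,s_3\},$$

and strong stability follows by inspection.

In contrast, apply the construction from Corollary 6.1 to a hexagon whose sides have alternating signs. Then A1, A2 and A3 hold, $\mathcal L$ is convex, and every pattern contains exactly two signs $-$. But there are six patterns, whereas splitting would require nine. So the point is not strongly stable.

Our last result shows that the two factors act as the players of a zero-sum game.

**Corollary 6.2** *Assume A1, A2 and A3, and let $\bar x$ be strongly stable. For $P$ close to $\bar P$ and a basis $v$, let $x^v$ be the solution near $\bar x$ of the $n$ equations $F_e(x)=0$, $e\in A\setminus v$. Then, with the notation of (6.1),*

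$$f(\hat x(P))=\max_{v_+\in\mathcal Z_+}\ \min_{v_-\in\mathcal Z_-}f(x^{v_+\cup v_-})=\min_{v_-\in\mathcal Z_-}\ \max_{v_+\in\mathcal Z_+}f(x^{v_+\cup v_-}).$$

*Proof* By (4.1), $\hat x(P)=x^v$ and $F(x^v)\ge0$ for some basis $v=v_+\cup v_-$. Let $v'=v'_+\cup v_-$ with $v'_+\in\mathcal Z_+$. The functions $F_e$, $e\in A\setminus v'$, are local coordinates, uniformly in $P$. In these coordinates, $x^{v'}$ is the origin and the partial derivatives of $f$ are close to $y^{v'}_e$. The coordinates of $x^v$ are nonnegative and vanish outside $v_+\setminus v'_+$, and $y^{v'}$ is positive on this set. Hence, $f(x^{v'_+\cup v_-})\le f(x^v)$.

By symmetry, $f(x^v)\le f(x^{v_+\cup v'_-})$ for all $v'_-\in\mathcal Z_-$. So $(v_+,v_-)$ is a saddle point, and both equalities follow. □

## 7 Final remarks

Under C-MFCQ, strong stability limits the way in which linearly dependent complementarity constraints can interact. Inside one group the coupling can be as complicated as an arbitrary polytope (Corollary 6.1). Between the two groups, every combination of states is realized by some small perturbation (Theorem 6.1). This independence is combinatorial: the constraint functions need not separate, and a signed product need not be an affine product.

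By Lemma 3.2, the patterns depend only on first derivatives. So splitting cannot characterize strong stability in general without an assumption such as A3, because second order conditions enter [3,5].

Without A2, we have not determined which sets of words can occur as a single factor $\mathcal W_+$. Under A3, this is a question about the complete simplicial fans which come from univalent systems, and Example 6.1 shows that the corresponding sets of Lagrange vectors need not be convex.
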